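# THE COMPLEXITY OF ORDINARY AND POLYMATROIDAL NETWORK FLOWS OVER TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transit times and a time horizon, both written in binary, are added to Lawler's polymatroidal network model with lower bounds. The constraints do not vary with time, and the network starts and ends empty. When capacities and lower bounds are compliant, a max-flow min-cut theorem holds, and feasibility and the maximum flow value can be determined in strongly polynomial time. With arc costs the compliant problem is PSPACE-complete. Without compliance, feasibility is EXPTIME-complete for real flows and NEXPTIME-complete for integral flows. The same methods determine the complexity of two classical problems on ordinary networks. Minimum-cost flow over time is PSPACE-complete. Real-valued two-commodity flow over time is EXPTIME-complete, and so has no polynomial-time algorithm, whether or not P = NP.

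## 1. INTRODUCTION

Time has been part of network flow theory almost from the start. FORD & FULKERSON [10] gave each arc a transit time and asked how much flow can reach the sink within T steps. The question is a static one on a network with T layers, which has exponential size. They answered it with one minimum-cost flow computation in the original network. HOPPE & TARDOS [15], using a feasibility criterion of Klinz, later obtained a polynomial algorithm for many sources and sinks.

Two other basic problems have resisted such treatment. KLINZ & WOEGINGER [17] showed that minimum-cost flow over time is weakly NP-hard. HALL, HIPPLER & SKUTELLA [14] showed the same for two commodities. FLEISCHER & SKUTELLA [9] gave approximation schemes that lengthen the horizon slightly, and SCHLÖTER & WEISMANTEL [22] found a repeated structure in minimum-cost flows for long horizons. To our knowledge, no stronger hardness result was known for either problem, and neither was known to be in NP.

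The static theory has meanwhile grown in another direction. LAWLER & MARTEL [19] placed submodular capacities on the sets of arcs at a node. LAWLER [18] added supermodular lower bounds and showed that the classical theorems survive when the two kinds of constraint are "compliant." He formulated the Edmonds-Giles problem in these terms, and showed that integral flows are NP-hard to find without compliance. For real flows, however, all of these static problems are linear programs.

We show that transit times separate the versions of Lawler's model. Throughout, transit times and the horizon are written in binary, the constraints are the same at every step, and the network starts and ends empty. The complexity of deciding whether a given flow value can be attained is then as follows.

| Constraints | Flows | No costs | With a bound on cost |
|---|---|---|---|
| compliant | real or integral | strongly polynomial | PSPACE-complete |
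| compliance not required | real | EXPTIME-complete | EXPTIME-complete |
| compliance not required | integral | NEXPTIME-complete | NEXPTIME-complete |

Every entry holds whether or not flow may wait at nodes. Since P ≠ EXPTIME, dropping compliance provably destroys tractability.

Section 4 extends the Ford-Fulkerson value formula and the Klinz criterion to compliant constraints. The resulting algorithm decides feasibility and computes the maximum value; it does not list a flow. Section 5 proves PSPACE-hardness for minimum-cost flows in ordinary acyclic networks with unit capacities, and Section 6 gives the matching upper bound for all compliant networks. Section 7 treats noncompliant constraints, and Section 8 carries the argument over to two commodities in an ordinary network. All the reductions use large transit times. For real flows this is unavoidable, since those problems can be solved in time polynomial in T and the input length.

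## 2. SOME PRELIMINARIES

Let E be a finite set. Capacity constraints (𝒞,c) form an *intersecting family* if, whenever X,Y ∈ 𝒞 meet, X∪Y and X∩Y are in 𝒞 and

c(X) + c(Y) ≥ c(X∪Y) + c(X∩Y).

For lower bound constraints (ℒ,ℓ) the inequality is reversed. Both families contain ∅, with value zero. As in [18], the two are *compliant* if, whenever X ∈ 𝒞 and Y ∈ ℒ meet, X−Y ∈ 𝒞, Y−X ∈ ℒ and

c(X) − ℓ(Y) ≥ c(X−Y) − ℓ(Y−X).

Call a submodular function f on all subsets of V *normalized* if f(∅) = f(V) = 0. Its *base polytope* is

B(f) = {z | z(X) ≤ f(X) for all X ⊆ V, z(V) = 0}.

Negatives and direct products of base polytopes are base polytopes. For a vector x on the arcs of a digraph with node set V, let ∂x(p) be the outflow minus the inflow at p. The *Edmonds-Giles problem* is to minimize a linear cost wx subject to ∂x ∈ B(f) and bounds on the individual arcs.

We use four known results.

**(2.1)** (EDMONDS [4]) For any chain of subsets of V, the greedy algorithm gives a z ∈ B(f) with z(X) = f(X) for all X in the chain. If f is integral, so is z.

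**(2.2)** (FRANK & TARDOS [13]) Let (𝒞,c) and (ℒ,ℓ) be compliant intersecting families, with c, ℓ and u integral. Suppose that

Q = {y | 0 ≤ y ≤ u, y(X) ≤ c(X) for X ∈ 𝒞, y(Y) ≥ ℓ(Y) for Y ∈ ℒ}

is nonempty. Then {(y, −y(E)) | y ∈ Q} is the base polytope of a normalized integral submodular function.

**(2.3)** (FRANK [11]) There is an x ≥ 0 with ∂x ∈ B(f) if and only if f(X) ≥ 0 for every set X which no arc enters. If f is integral, x can be chosen integral.

**(2.4)** (EDMONDS & GILES [5]; FRANK & TARDOS [12]) An Edmonds-Giles problem with integral f, integral bounds and a finite optimum has an integral optimal solution. The problem can be solved in strongly polynomial time, given an evaluation oracle for f.

## 3. A MODEL WITH TRANSIT TIMES

Let (N,A) be a directed multigraph with a set Z ⊆ N of *terminals*. Each arc e has a finite capacity u(e) ≥ 0, a transit time τ(e) ≥ 0 and a cost w(e). Each node i has intersecting families of capacity and lower bound constraints on its incoming arcs, and another such pair on its outgoing arcs. These define polytopes Qᵢ⁺ and Qᵢ⁻ as in (2.2). The network is *compliant* if every pair is compliant. It is *ordinary* if its only constraints are the arc capacities.

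A *flow over time* with horizon T assigns an amount x(e,θ) to each arc e and integer θ. This amount leaves the tail of e at time θ and reaches the head at time θ+τ(e). We require:

**(3.1)** x(e,θ) = 0 unless 0 ≤ θ < T−τ(e).

**(3.2)** For every node i and 0 ≤ θ < T, the amounts reaching i at time θ form a vector in Qᵢ⁺, and the amounts leaving i at time θ form a vector in Qᵢ⁻.

**(3.3)** At every nonterminal, inflow equals outflow at each time.

If *holdover* is allowed, (3.3) is weakened. The total outflow up to any time may not exceed the total inflow up to that time, and the two totals agree at the end. Note that (3.2) applies at the first and last steps too. A positive lower bound can therefore be met only on a set containing an arc of transit time zero.

A flow *meets demands* b if its total net inflow at each i ∈ Z is b(i). When Z = {s,t}, its *value* is the net inflow at t. Its *cost* is Σ w(e)x(e,θ). The decision problem in the table asks for a flow of value at least v and, if there are costs, of cost at most K.

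All data are integers written in binary, and the constraints are listed explicitly. The functions in (2.2) can then be evaluated, and emptiness detected, in strongly polynomial time by the algorithm of TARDOS [24]. Sections 4 and 6 use only such evaluations. Their results thus also apply when these functions are supplied by polynomial-time procedures, with each evaluation counted as one step in Section 4.

For real flows, continuous time gives the same problems. Averaging a continuous flow over unit intervals gives a discrete one, and holding a discrete flow constant on unit intervals gives a continuous one.

We next express a compliant network in Edmonds-Giles form. Assume that every Qᵢ⁺ and Qᵢ⁻ is nonempty, since otherwise there is no flow. Let V be a set of *ports*: two ports tail(e), head(e) for each arc, and two ports i⁺, i⁻ for each node. Represent y ∈ Qᵢ⁻ by putting y(e) on tail(e) and minus the total on i⁻. Represent y ∈ Qᵢ⁺ by putting −y(e) on head(e) and the total on i⁺. By (2.2), the product of all these polytopes is a base polytope B(f) on V.

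The *expanded digraph* has a node (p,θ) for each p ∈ V and 0 ≤ θ < T, and one node for each terminal. Its arcs are

- (tail(e),θ) → (head(e),θ+τ(e)), for 0 ≤ θ < T−τ(e);
- (i⁺,θ) → (i⁻,θ), for each nonterminal i;
- arcs in both directions between a terminal i and each of (i⁺,θ), (i⁻,θ);
- if holdover is allowed, (i⁺,θ) → (i⁺,θ+1), for each nonterminal i and θ < T−1.

For a set X of nodes, let X_θ = {p | (p,θ) ∈ X}. Given demands with b(Z) = 0, put

F(X) = Σ_θ f(X_θ) − b(X∩Z).

This function is normalized and submodular. The condition ∂x ∈ B(F) says that ∂x lies in B(f) on each layer and equals −b on Z. Hence the vectors x ≥ 0 with ∂x ∈ B(F), restricted to arcs of the first kind, are exactly the flows over time that meet b.

## 4. FLOWS WITH COMPLIANT LOWER BOUNDS

For R ⊆ Z, an *R-cut* is an integer vector α on V such that

(4.1)  0 ≤ α ≤ T,

(4.2)  α(head(e)) ≤ α(tail(e)) + τ(e) for each arc e,

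(4.3)  α(i⁻) ≤ α(i⁺) for each nonterminal i,

(4.4)  α(i⁺) = α(i⁻) = T for i ∈ R, and α(i⁺) = α(i⁻) = 0 for i ∈ Z−R.

An R-cut exists, since all coordinates not fixed by (4.4) may be set to zero. The *capacity* of α is

cap(α) = max{αz | z ∈ B(f)} = Σ_{0≤θ<T} f({p | α(p) > θ}),

where the second equality follows from (2.1). Let h(R) be the least capacity of an R-cut.

**THEOREM 4.1** (Feasibility theorem)

*Consider a compliant network whose polytopes Qᵢ⁺, Qᵢ⁻ are nonempty, and demands with b(Z) = 0. With or without holdover, the demands can be met if and only if b(R) ≤ h(R) for all R ⊆ Z. If b is integral, the flow can be chosen integral.*

PROOF. We apply (2.3) to F and the expanded digraph.

Given an R-cut α, let X = R ∪ {(p,θ) | θ < α(p)}. By (4.2)–(4.4), no arc of the first three kinds enters X. No holdover arc enters X either, since each port belongs to X during an initial interval of time. Also F(X) = cap(α) − b(R). The condition is therefore necessary.

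Conversely, let X be any set which no arc enters. Put R = X∩Z, and let α(p) be the number of times θ at which p ∈ X_θ. If θ ≥ τ(e) and (head(e),θ) ∈ X, then (tail(e),θ−τ(e)) ∈ X. At most τ(e) other copies of head(e) exist, so (4.2) holds. Arcs of the second and third kinds give (4.3) and (4.4). Thus α is an R-cut. For every z ∈ B(f),

αz = Σ_θ z(X_θ) ≤ Σ_θ f(X_θ).

It follows that F(X) ≥ cap(α) − b(R) ≥ h(R) − b(R) ≥ 0, and (2.3) supplies the flow. □

**THEOREM 4.2** (Max-flow min-cut theorem)

*In a compliant network, it can be decided in strongly polynomial time whether given demands can be met. If Z = {s,t}, it can be decided in strongly polynomial time whether any flow exists. If one does, the maximum value is h({t}), and this value is found by solving one static Edmonds-Giles problem on |V|+1 nodes.*

PROOF. Let P be the polytope of real solutions of (4.1)–(4.4), and define cap on P by the first formula above. On the part of P where the coordinates are in a given weak order, cap is linear by (2.1). That part is defined by bounds and difference constraints with integer right-hand sides, so its vertices are integral. Consequently

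h(R) = min_{α∈P} max_{z∈B(f)} αz = max_{z∈B(f)} min_{α∈P} αz.

Add a root r with α(r) = 0, and write each constraint of P in the form α(q) − α(p) ≤ λ. Form a digraph with an arc (p,q) of cost λ for each such constraint. By linear programming duality, the inner minimum on the right is minus the least cost of an x ≥ 0 with ∂x = (z,0). So −h(R) is the optimum of an Edmonds-Giles problem, and (2.4) applies.

If α is an R-cut and α′ is an R′-cut, their coordinatewise maximum is an (R∪R′)-cut and their minimum is an (R∩R′)-cut. Apply the submodularity of f to each term of the second formula for cap. This shows that h is submodular. The condition of Theorem 4.1 can therefore be tested by minimizing h−b, which takes strongly polynomial time [23].

For Z = {s,t}, a value v is attainable exactly when

h(∅) ≥ 0,  h(Z) ≥ 0,  −h({s}) ≤ v ≤ h({t}).

This gives the remaining assertions. □

## 5. FLOWS WITH COSTS

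A *bounded counter automaton* has a finite set of states, a bound H, and transitions (p,δ,q) with |δ| < H. Numbers are written in binary. A *configuration* is a pair (p,θ) with 0 ≤ θ < H. The transition (p,δ,q) leads from (p,θ) to (q,θ+δ), provided both are configurations. We use the following theorem.

**(5.1)** (FEARNLEY & JURDZIŃSKI [7]) It is PSPACE-complete to decide whether one given configuration of a bounded counter automaton can be reached from another.

The automata of [7] may also test inequalities on the counter. Such tests can be removed: to test θ ≥ a, subtract a and add it back, and treat upper bounds symmetrically.

In the reduction, time plays the part of the counter. The costs will keep it within its bounds.

**THEOREM 5.1** (Hardness of minimum-cost flow)

*It is PSPACE-hard to decide whether an ordinary network has a flow over time of value at least v and cost at most K. This holds for real or integral flows, with or without holdover. It holds even if the network is acyclic, all capacities are 1, all costs are nonnegative, every path has at most three arcs, and v is the maximum value of a flow.*

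PROOF. Take an automaton with n states. By adding an initial and a final state, we may suppose that the question is whether (q₁,0) can be reached from (q₀,H−1), where q₀ ≠ q₁. We may also suppose that every state p has the *idle* transition (p,0,p).

Let T = 2H. The network has terminals s,t and two nodes p′,p″ for each state p. All its arcs have capacity 1, and they are of four kinds.

- *Entry arcs*, of cost 0. There is an arc (s,p′) of transit time 0 for each p, and one extra arc (s,q₀′) of transit time H−1.
- *Exit arcs*, of cost 0. There is an arc (p″,t) of transit time 0 for each p, and one extra arc (q₁″,t) of transit time H−1.
- *Middle arcs*. Each transition (p,δ,q) gives an arc (p′,q″) of transit time τ = H+δ and cost T−τ.
- *Bypass arcs*. For each entry arc there is an arc from its head to t, of transit time 0 and cost T.

The entry arcs can carry at most v = nT+H+1 units in all, and the bypass arcs can deliver all of this. So v is the maximum value. Put K = Tv − (nH²+1).

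Decompose a flow of value v into weighted paths through space and time. Its cost is Tv − M, where M is the weighted sum of the transit times of the middle arcs used. Call a path *active* if it uses a middle arc.

An *entry slot* is an entry arc together with a time σ of arrival at its head. An *exit slot* is an exit arc together with a time ρ of departure from its tail. Each slot carries at most one unit. Give an entry slot the score H−½−σ, and an exit slot the score ρ−H+½. If an active path uses slots with times σ, ρ and a middle arc of transit time τ, then

τ ≤ ρ − σ = the sum of the scores of its two slots,

with equality exactly when the path does not wait.

No score is zero. The entry slots of positive score have σ = 0,…,H−1 on each of the n regular arcs, and σ = H−1 on the extra arc. The exit slots of positive score have ρ = H,…,2H−1 on each regular arc, and ρ = H on the extra arc, which cannot be entered later. The positive scores sum to 2(nH²/2 + ½) = nH²+1. Hence M ≤ nH²+1, and the cost is at most K if and only if

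**(5.2)** the active paths do not wait, they fill every slot of positive score, and they use no other slot.

Associate with the configuration (p,θ) a *left copy*, the node p′ at time θ, and a *right copy*, the node p″ at time H+θ. A middle arc joins a left copy to a right copy exactly when its transition joins the two configurations. Under (5.2), active flow runs only from left copies to right copies. Each left copy sends one unit, except that the copy of (q₀,H−1) sends two. Each right copy receives one unit, except that the copy of (q₁,0) receives two.

Suppose (5.2) holds, and let S be the set of configurations reachable from (q₀,H−1). The left copies of S send |S|+1 units, all to right copies of S. These can receive that much only if (q₁,0) ∈ S.

Conversely, take a run from (q₀,H−1) to (q₁,0) that repeats no configuration. Send one unit along the middle arc of each step, at the time given by the counter. Send one unit along the idle transition of every configuration that is not an interior point of the run. These units fill exactly the slots of positive score. Send the flow of all remaining entry slots through the bypass arcs. The result is an integral flow of value v, without holdover, which satisfies (5.2). □

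Thus, unless NP = PSPACE, optimal flows have no description of polynomial length from which feasibility, value and cost can be checked in polynomial time.

The construction also shows why Section 4 needs constraints that do not vary with time. Delete the bypass arcs and the costs, and close all slots of negative score. A flow of value nH+1 without holdover then exists exactly when (q₁,0) is reachable.

## 6. THE EDMONDS-GILES PROBLEM IN SMALL SPACE

The expanded digraph has exponentially many nodes, but its submodular function is a sum of functions on small disjoint blocks. We shall reduce such a problem to a short sequence of ordinary circulation problems. The approximation in the next lemma is due to DEVANUR, DUGHMI, SCHWARTZ, SHARMA & SINGH [3]. Its repeated use for optimization follows AXIOTIS, KARCZMARZ, MUKHERJEE, SANKOWSKI & VLADU [1].

Let f be a sum of normalized submodular functions on disjoint blocks, each of size at most d, where d ≥ 2. Fix z ∈ B(f). For distinct p,q in one block, introduce an *exchange arc* (p,q) of capacity

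κ(p,q) = min{f(X) − z(X) | X lies in the block, p ∈ X, q ∉ X}.

**LEMMA 6.1** *If 0 ≤ φ ≤ κ, then z + ∂φ/d² ∈ B(f). Every z′ ∈ B(f) equals z + ∂φ for some φ with 0 ≤ φ ≤ κ.*

PROOF. It is enough to consider one block. Let X be a nonempty proper subset of it, and put g = f − z. At most d² exchange arcs leave X, and each has capacity at most g(X). So ∂φ(X) ≤ d²g(X), which proves the first assertion.

Let X_pq attain the minimum defining κ(p,q). Then X = ⋃_{p∈X} ⋂_{q∉X} X_pq. Since g is nonnegative and submodular, its value on a union or an intersection is at most the sum of its values on the terms. Hence

(z′−z)(X) ≤ g(X) ≤ Σ_{p∈X, q∉X} κ(p,q).

This is the classical cut condition for the existence of φ. □

We also need a result on parallel computation.

**(6.1)** (FENNER, GURJAR & THIERAUF [8]) In a bipartite graph with at most n vertices and integer weights between 0 and n, a minimum-weight perfect matching can be constructed by uniform circuits of quasipolynomial size and polylogarithmic depth. Evaluating these circuits depth first [2] gives a deterministic algorithm with work space polynomial in log n.

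**THEOREM 6.2** (Small space theorem)

*Consider an Edmonds-Giles problem on a loopless digraph, with finite integral data, in which f is a sum as above and each summand is given by a table. Suppose that the numbers of nodes and arcs, and the absolute values of K and all data, are at most 2^β. Then work space polynomial in β+d suffices to decide whether there is a feasible solution of cost at most K.*

PROOF. Assume that no lower bound exceeds the corresponding upper bound. Let x put each arc at its lower bound, and let z be a greedy vector in B(f). Add a root, as a block of its own, with *artificial* arcs to and from all other nodes. Give these arcs lower bound zero and enough capacity to carry the discrepancy z − ∂x. This yields an integral feasible solution x₀ of the enlarged problem.

Let C be an integer bound on |wx| over all vectors within the original arc bounds. Give each artificial arc the cost C+|K|+1. All numbers can be taken to be 2^{O(β)}. By (2.4) the enlarged problem has an integral optimal solution, of cost OPT. An integral solution that uses an artificial arc costs more than K. Hence the answer to the original question is affirmative exactly when OPT ≤ K.

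Given a feasible xₖ, form the exchange arcs for z = ∂xₖ. Choose (y,φ) to minimize wy subject to

xₖ + y lies within the arc bounds,  0 ≤ φ ≤ κ,  ∂y = ∂φ.

With the exchange arcs reversed, this is an ordinary minimum-cost circulation problem. Set xₖ₊₁ = xₖ + y/d². By Lemma 6.1, xₖ₊₁ is feasible and wy ≤ OPT − wxₖ. Therefore

wxₖ₊₁ − OPT ≤ (1 − 1/d²)(wxₖ − OPT).

After k = O(d²β) rounds the gap is less than 1. At that point OPT ≤ K exactly when wxₖ < K+1.

It remains to implement a round. Suppose inductively that d^{2k}xₖ is integral, and scale the circulation problem by d^{2k}. Its bounds become integers whose length is polynomial in β+d. An integral optimal solution of the scaled problem maintains the induction. Since the zero circulation is feasible, each arc can be replaced by a forward and a backward arc with lower bounds zero. Replace these in turn by parallel arcs of capacity 1.

Form a bipartite graph with a left and a right copy of each unit arc. Join left a to right a with weight zero. Join left a to right a′, with weight equal to the cost of a, whenever the head of a is the tail of a′. A perfect matching is a permutation of the unit arcs, and the arcs it moves form a circulation of the same cost. Every integral circulation arises in this way. Adding a constant to all weights makes them nonnegative without changing the optimal matchings.

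The size and weights of this graph are at most exponential in a polynomial in β+d. By (6.1), one round can be performed in work space polynomial in β+d. The intermediate solutions need not be stored. Whenever a round needs a bit of its input, the preceding round is run again to produce it. The total space is the sum over all rounds, which is still polynomial. □

**THEOREM 6.3** (Minimum-cost theorem)

*The minimum-cost flow over time problem is PSPACE-complete for ordinary networks, and also for compliant networks. This holds for real or integral flows, with or without holdover.*

PROOF. Hardness is Theorem 5.1. For membership, use the expanded digraph with b = 0 and a return arc (t,s) of lower bound v. Give each copy of an arc e the cost w(e), and all other arcs cost zero. Give every arc the upper bound TΣu(e), which excludes no flow over time.

The blocks have at most |A|+1 nodes. Any bit of this instance, tables included, can be computed in polynomial space. Theorem 6.2 thus applies, with β and d polynomial in the input length. By (2.4), real and integral flows give the same answer. □

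## 7. FLOWS WITHOUT COMPLIANCE

A *sliding formula* has a length H and finitely many *variables*. Each variable z stands for a sequence z(0),…,z(H−1) of numbers in [0,1]. A *literal* is z or 1−z. A *clause* has a duration λ ≥ 1, literals y₁,…,yₖ, and offsets δ₁,…,δₖ between 0 and H−λ. It requires that

y₁(δ₁+θ) + … + yₖ(δₖ+θ) ≥ 1  for 0 ≤ θ < λ.

All numbers are written in binary. Periodically specified formulas have been studied by ORLIN [21] and by MARATHE, HUNT, ROSENKRANTZ & STEARNS [20]. The next lemma is the usual tableau argument for such formulas, in the form we need.

**LEMMA 7.1** *Satisfiability of sliding formulas is EXPTIME-hard with values in [0,1], and NEXPTIME-hard with values in {0,1}.*

PROOF. Let a language in EXPTIME be decided by a deterministic machine with a single one-way infinite tape. For an input of length m, choose W exponential in a polynomial in m, so that both m and the running time are less than W−3.

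Write a configuration as a marker followed by W−1 tape cells, with the state attached to the scanned cell. Let a halting configuration repeat itself. Concatenate the first W configurations into a word γ of length H = W². There is a fixed function g on triples of symbols such that

γ(θ+W+1) = g(γ(θ), γ(θ+1), γ(θ+2)).

Take a variable z_a for each symbol a, and the following clauses.

(i) z_{γ(θ)}(θ) ≥ 1 for 0 ≤ θ ≤ W. This takes m+O(1) clauses, because the initial blanks form one interval.

(ii) For all symbols a,b,c and 0 ≤ θ < H−W−1,

(1−z_a(θ)) + (1−z_b(θ+1)) + (1−z_c(θ+2)) + z_{g(a,b,c)}(θ+W+1) ≥ 1.

(iii) 1−z_a(θ) ≥ 1 for 0 ≤ θ < H, for each symbol a that carries the rejecting state.

If the machine accepts, the indicator sequences of γ satisfy every clause. Conversely, in any real solution, (i) and (ii) give z_{γ(θ)}(θ) = 1 by induction on θ. Then (iii) excludes rejection.

For a language in NEXPTIME, use a deterministic verifier whose input is followed by a binary witness of fixed exponential length. Take W large enough to hold both. On the interval occupied by the witness, replace (i) by the clause z₀(θ) + z₁(θ) ≥ 1. An accepted witness gives a 0-1 solution as before. Given a 0-1 solution, choose at each witness position a bit whose variable equals 1. The same induction shows that this witness is accepted. □

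Lawler's reduction from the Hamilton path problem [18] uses a network with only a source and a sink. Two nodes are enough here as well.

**THEOREM 7.2** (Noncompliance theorem)

*If compliance is not required, the existence of a flow over time is EXPTIME-complete for real flows and NEXPTIME-complete for integral flows. Hardness holds even if s and t are the only nodes, the sets within each constraint family are pairwise disjoint, and all capacities and lower bounds on nonempty sets equal 1. The problems remain in these classes when holdover and conditions on value and cost are added.*

PROOF. The conditions on a flow form a linear system of exponential size in bounded variables. It can be solved in exponential time, and an integral solution can be guessed and checked in exponential time.

For hardness, take a sliding formula and put T = 2H. Every arc will run from s to t and have capacity 1.

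For each variable z, arrange 2k disjoint sets of arcs D₀,…,D_{2k−1} in a cycle, where k ≥ 2 is at least the number of occurrences of z. Begin with one arc of transit time 0 in each set. For every occurrence of z with offset δ, add an *occurrence arc* of transit time H−δ to a separate even-numbered set. Do the same for occurrences of 1−z, using odd-numbered sets.

At s, put capacity 1 on each D_{2j} ∪ D_{2j+1}, and lower bound 1 on each D_{2j+1} ∪ D_{2j+2}, with indices modulo 2k. At any time, the capacities allow at most k units to enter these arcs and the lower bounds demand at least k. So all these constraints are tight. It follows that at time θ all even-numbered sets carry a common amount z(θ), and all odd-numbered sets carry 1−z(θ).

For each clause, of duration λ, add four arcs a,b,c,d with transit times 0, 0, H, H+λ. At s, put capacity 1 on {a,b} and lower bound 1 on {b,c}. At t, put lower bound 1 on the set consisting of a, d and the occurrence arcs of the clause. Within each family the sets are disjoint, so each family is intersecting.

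Suppose a flow exists, and consider a time H+θ with 0 ≤ θ < λ. It is too late to enter c. Hence b carries one unit and a carries none. It is too early for anything to arrive on d. The lower bound at t must therefore be met by the occurrence arcs. The arc for a literal y with offset δ delivers flow that left at time δ+θ, which is at most y(δ+θ). So the clause holds.

Conversely, take a solution of the formula and extend every variable by zero for θ ≥ H. Let each occurrence arc carry the value of its literal at times δ,…,δ+λ−1, and nothing at other times. Let the arc of transit time 0 in each Dⱼ carry the remainder of the amount prescribed for that set.

For each clause, send one unit on each of a and c at times θ < H, and one unit on b at times θ ≥ H. Send one unit on d whenever (3.1) permits. The lower bound at t is met by a before time H, by the occurrence arcs for the next λ steps, and by d afterwards. All other constraints hold by construction.

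Both directions preserve integrality, so Lemma 7.1 completes the proof. □

## 8. AN APPLICATION TO TWO COMMODITIES

In the *two-commodity problem* we are given an ordinary network and a horizon T. For j = 1,2 we seek a flow over time with terminals sⱼ,tⱼ and value at least vⱼ. The sum of the two flows must obey the arc capacities at every step.

ITAI [16] showed that static two-commodity flow can encode linear programming. The layout below is adapted from that of EVEN, ITAI & SHAMIR [6]. What remains is to control the timing, even when flow is allowed to wait.

**THEOREM 8.1** (Two-commodity theorem)

*With or without holdover, the two-commodity problem is EXPTIME-complete for real flows and NEXPTIME-complete for integral flows. This holds even for acyclic networks with unit capacities.*

PROOF. Membership follows as in Theorem 7.2.

Take a sliding formula. Replace each clause of k literals by an equation stating that these literals and k−1 new variables, of offset zero, sum to k. This preserves both real and 0-1 satisfiability. Each equation j now has the form

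(8.1)  Σ_a y_a(δ_a+θ) = rⱼ  for 0 ≤ θ < λⱼ.

For each equation add its *complement*, in which every y_a is replaced by 1−y_a, and rⱼ by the number of terms minus rⱼ. The complement is equivalent to the original equation.

Let T = 2H. Unless stated otherwise, arcs have capacity 1 and transit time 0. For each variable z, take an arc from s₁ to a new node. From this node lead two internally disjoint paths, labeled z and 1−z, to a second new node. Join the second node to t₁ by an arc of transit time H.

For each term a of each equation, place an arc e_a on the path labeled 1−y_a. On each path, arrange these arcs in order of nonincreasing offset, with a further arc before and after each of them. Create a node for each equation j, and add

- an arc from s₂ to the tail of e_a, of transit time δ_a, for each term a of j;
- an arc from the head of e_a to j, of transit time H−δ_a, for each term a of j;
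- rⱼ parallel arcs from j to t₂, of transit time H−λⱼ.

The network is acyclic. Let v₁ = nH, where n is the number of variables, and let v₂ = Σ rⱼλⱼ.

Suppose the equations have a solution. At each time θ < H, send z(θ) and 1−z(θ) units of the first commodity along the two paths of z. This leaves capacity y_a(θ) on e_a. For each term a of equation j and 0 ≤ θ < λⱼ, send y_a(δ_a+θ) units of the second commodity from s₂ at time θ, through e_a and j, to t₂. Exactly rⱼ units pass j at time H+θ. Both values are attained without holdover.

Conversely, suppose both values are attained, with holdover allowed. The first commodity cannot visit an equation node, since t₁ is not reachable from there. Each arc into t₁ can be entered only at times 0,…,H−1, so it carries one unit at each of these times. By time θ < H, therefore, θ+1 units of the first commodity have left the subnetwork of a variable z, and at most θ+1 have entered it. So none is held there. At time θ its two paths carry amounts z(θ) and 1−z(θ) along their whole length. This defines z, and leaves at most y_a(θ) on e_a for the second commodity.

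The second commodity cannot reach e_a before time δ_a. Indeed, it must join the path at e_a or at an earlier term, whose offset is at least δ_a. So it cannot reach node j before time H. It must leave j before time H+λⱼ. To attain v₂, exactly rⱼ units must leave j at each of these λⱼ times.

Flow that leaves j by time H+θ has crossed the arc e_a of some term of j between times δ_a and δ_a+θ. Hence

Σ_{0≤η≤θ} Σ_a y_a(δ_a+η) ≥ rⱼ(θ+1)  for 0 ≤ θ < λⱼ.

The same inequality for the complementary equation is the reverse of this one. Equality therefore holds for every θ, and successive differences give (8.1). Both directions preserve integrality, and Lemma 7.1 applies. □

The expanded network solves these problems, for real flows, in time polynomial in T and the input length. Some power of T is necessary.

**COROLLARY 8.2** *There is an ε > 0 such that no deterministic Turing machine decides the real two-commodity problem, or real feasibility without compliance, in time T^ε times a polynomial in the input length.*

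PROOF. By the time hierarchy theorem, some language is decidable in time 2^{O(m)} but not in time O(2^m). For this language Lemma 7.1 allows W = 2^{O(m)}. The reductions then take polynomial time and produce instances with T = 2W² ≤ 2^{cm}, for a constant c. An algorithm with ε = 1/(2c) would decide the language in time O(2^m). □

## REFERENCES

[1] AXIOTIS, K., A. KARCZMARZ, A. MUKHERJEE, P. SANKOWSKI & A. VLADU, "*Decomposable submodular function minimization via maximum flow*", arXiv:2103.03868, 2021.

[2] BORODIN, A., "*On relating time and space to size and depth*", SIAM J. Comput. 6 (1977).

[3] DEVANUR, N.R., S. DUGHMI, R. SCHWARTZ, A. SHARMA & M. SINGH, "*On the approximation of submodular functions*", arXiv:1304.4948, 2013.

[4] EDMONDS, J., "*Submodular functions, matroids, and certain polyhedra*", in Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

[5] EDMONDS, J. & R. GILES, "*A min-max relation for submodular functions on graphs*", Annals Discrete Math. 1 (1977).

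[6] EVEN, S., A. ITAI & A. SHAMIR, "*On the complexity of timetable and multicommodity flow problems*", SIAM J. Comput. 5 (1976).

[7] FEARNLEY, J. & M. JURDZIŃSKI, "*Reachability in two-clock timed automata is PSPACE-complete*", Information and Computation 243 (2015).

[8] FENNER, S., R. GURJAR & T. THIERAUF, "*Bipartite perfect matching is in quasi-NC*", Proc. 48th ACM Symp. on Theory of Computing, 2016.

[9] FLEISCHER, L. & M. SKUTELLA, "*Quickest flows over time*", SIAM J. Comput. 36 (2007).

[10] FORD, L.R. & D.R. FULKERSON, "*Constructing maximal dynamic flows from static flows*", Operations Research 6 (1958).

[11] FRANK, A., "*Finding feasible vectors of Edmonds-Giles polyhedra*", J. Combin. Theory Ser. B 36 (1984).

[12] FRANK, A. & É. TARDOS, "*An application of simultaneous diophantine approximation in combinatorial optimization*", Combinatorica 7 (1987).

[13] FRANK, A. & É. TARDOS, "*Generalized polymatroids and submodular flows*", Math. Programming 42 (1988).

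[14] HALL, A., S. HIPPLER & M. SKUTELLA, "*Multicommodity flows over time: efficient algorithms and complexity*", Theoret. Comput. Sci. 379 (2007).

[15] HOPPE, B. & É. TARDOS, "*The quickest transshipment problem*", Math. Oper. Res. 25 (2000).

[16] ITAI, A., "*Two-commodity flow*", J. ACM 25 (1978).

[17] KLINZ, B. & G.J. WOEGINGER, "*Minimum-cost dynamic flows: the series-parallel case*", Networks 43 (2004).

[18] LAWLER, E.L., "*Generalizations of the polymatroidal network flow model*", preprint.

[19] LAWLER, E.L. & C.U. MARTEL, "*Computing maximal 'polymatroidal' network flows*", Math. Oper. Res. 7 (1982).

[20] MARATHE, M.V., H.B. HUNT III, D.J. ROSENKRANTZ & R.E. STEARNS, "*Theory of periodically specified problems: complexity and approximability*", Proc. 13th IEEE Conf. on Computational Complexity, 1998.

[21] ORLIN, J.B., "*The complexity of dynamic languages and dynamic optimization problems*", Proc. 13th ACM Symp. on Theory of Computing, 1981.

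[22] SCHLÖTER, M. & R. WEISMANTEL, "*Minimum-cost flows over time*", arXiv:2206.00526, 2022.

[23] SCHRIJVER, A., "*A combinatorial algorithm minimizing submodular functions in strongly polynomial time*", J. Combin. Theory Ser. B 80 (2000).

[24] TARDOS, É., "*A strongly polynomial algorithm to solve combinatorial linear programs*", Operations Research 34 (1986).
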